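\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\St}{\operatorname{St}}

\title{Exact Fitting of Local Distances with a Margin, from Almost Every Start, in a Dimension Independent of the Data Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least squares fitting of local distances by the iteration that alternates Poisson solves with local Procrustes alignments. In the intrinsic dimension of the data, the error functional can have spurious minima. We give conditions under which they disappear in a dimension that does not depend on the number of data points. Suppose that each point is compared with at most $\Delta$ others. Suppose also that the squared distances have \emph{margin} $\epsilon$: they remain Euclidean, in some dimension, when $\epsilon$ times the largest is subtracted from each. Our main results are that (a) in every dimension $p\ge3\Delta^3/\epsilon^2$, all local minimizers have zero error, (b) with any fixed damping, the iteration converges to such a minimizer from almost every start and (c) every polyhedral complex of bounded geometry acquires a uniform margin after a subdivision of bounded complexity. Hence there is a dimension $p(N)$ such that every closed Riemannian $N$-manifold has arbitrarily fine triangulations on which the damped iteration converges, from almost every start, to an exact isometric map of the mesh into $\R^{p(N)}$. Polynomial dependence on $\Delta$ and $1/\epsilon$ is necessary for zero error. The constant $p(N)$ is not explicit, and we do not bound the number of iterations.
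\end{abstract}

\section{Introduction}
\label{Sct_intro}
This work asks when the least squares fitting of local distances can be trusted to find its global optimum. The question comes from Arabadjis \cite{arab}, who matches the differentials of an embedding to local Euclidean frames, and minimizes the mismatch by alternating a Poisson solve with pointwise Procrustes alignments. The same alternation underlies stress majorization in multidimensional scaling \cite{smacof} and as-rigid-as-possible mesh parameterization \cite{arap}. It needs only sparse data and a few coordinates per point. Theorem 1 of \cite{arab} asserts that it reaches a global minimizer, with the target dimension equal to the intrinsic one. That assertion fails (Sct.~\ref{Sct_eval}), and our aim is to prove a global guarantee that keeps the economy of the method.

The usual remedy for spurious minima is to enlarge the target dimension $p$. The general guarantees for this remedy ask $p$ to grow with the number $n$ of points, like $\sqrt n$ on a sparse graph. Nash's theorem \cite{nash} suggests that such growth is unnecessary for data on a manifold, since the dimension needed for an isometric embedding depends only on the intrinsic dimension. However, an existence theorem says nothing about where a descent method stops.

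We show that, on graphs of bounded degree and for distances with a margin, a bounded dimension suffices for the optimization too (Sct.~\ref{Sct_mthd}). We then construct meshes with a uniform margin on every closed manifold (Sct.~\ref{Sct_impl}). The outcome is a discrete form of Nash's theorem in which almost every initial configuration is led to an isometry.

The closest earlier results fall in two classes: \textit{landscape results}, which describe the local minima of a non-convex objective, and \textit{existence results}, which construct one good embedding.

\textit{Landscape results}: a) In low-rank factorizations of semidefinite programs, rank-deficient local minimizers are global \cite{bm,journee}. With $m$ smooth constraints and a generic cost, spurious minima are excluded when $p(p+1)/2>m$ \cite{bvb}, and this is essentially tight in general \cite{ww}. b) For MaxCut and synchronization, local optima at bounded $p$ are within a relative error $O(1/p)$ of the semidefinite optimum \cite{mei}. c) For the squared stress on the \emph{complete} graph, a small relaxation of the dimension excludes spurious minima \cite{cmrb,crisc}. d) For synchronization on arbitrary connected graphs, a few extra dimensions suffice at low noise \cite{mcrae}, but there the data are relative rotations. We know of no earlier exact guarantee, with $p$ independent of $n$, for distances on general sparse graphs or on meshes of general manifolds.

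\textit{Existence results}: a) A graph of maximum degree $\Delta$ has a unit-distance realization in $\R^{2\Delta}$ \cite{maehara}. b) Distances at a fixed local scale can be approximately preserved in a dimension independent of $n$ \cite{brs}. c) Every $N$-dimensional polyhedron has a piecewise linear isometric map into $\R^N$ \cite{zalg,krat,minemyer}. d) For surfaces of positive curvature, isometric embeddings in $\R^3$ can be approximated by finite elements \cite{gao}.

Our argument localizes the rank-deficiency argument of \cite{bm,journee}. That argument needs a direction of $\R^p$ which the whole configuration leaves unused, and for $p\ll n$ there need not be one. Each single neighborhood, however, leaves at least $p-\Delta$ directions unused, and these spaces almost coincide at adjacent points. The margin absorbs their mismatch exactly. The idea of reserving a small flexible part of the metric to absorb errors is due to Nash \cite{nash}.

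\section{Graph-based formulation of the problem}
\label{Sct_form}

\subsection{Local differentials}
\label{Sct_diff}
Let $V$ be a set of $n$ points. A configuration is a matrix $\varphi\in\R^{V\times p}$ with rows $\varphi_x$. The data are finitely many neighborhoods $\Gamma_i\subset V$, weights $w_i>0$ and surjective linear maps
\[
D_i:\R^V\to\R^{N_i},\qquad N_i\ge1,
\]
which vanish on constants and read only the values on $\Gamma_i$. The $N_i\times p$ matrix $D_i\varphi$ is the differential of $\varphi$ in a local orthonormal frame. Let $\mathcal G$ be the graph that joins two points whenever they share a neighborhood, and let $\Delta$ be its maximum degree. Note that $N_i\le\Delta$. Three choices are of interest.
\begin{enumerate}
\item \textit{Edge differentials.} Each neighborhood is an edge $xy$ of length $d_{xy}>0$, and $D_{xy}\varphi=(\varphi_x-\varphi_y)/d_{xy}$. This gives the weighted stress of multidimensional scaling.
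\item \textit{Simplex differentials.} The neighborhoods are the $N$-simplices of a mesh with prescribed edge lengths, and $D_i\varphi$ is the differential of the affine interpolant. This is the finite element form of the continuum functional of \cite{arab}.
\item \textit{Vertex differentials.} Each neighborhood consists of a vertex $x$ and its neighbors in a distance graph. With $E^x$ the local frame obtained by multidimensional scaling, $D_x\varphi=(E^x)^+(\varphi_y-\varphi_x)_y$. This is the on-graph form used in \cite{arab}. Here $\mathcal G$ is the square of the distance graph.
\end{enumerate}

\subsection{The quadratic error}
For $p\ge\max_iN_i$, the error of a configuration is
\begin{equation}
\label{eq_J}
\J(\varphi)=\frac12\sum_iw_i\min_{Q_iQ_i^T=I}|D_i\varphi-Q_i|^2,
\end{equation}
where $|\cdot|$ is the Frobenius norm. It depends only on the squared edge lengths
\[
\ell(\varphi)_{xy}=|\varphi_x-\varphi_y|^2,\qquad xy\in\mathcal G .
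\]
Indeed, regard an edge function $a$ as a symmetric matrix that vanishes off the edges, and set $C_i(a)=-\frac12D_i\,a\,D_i^T$. Since $D_i$ kills constants, $C_i(\ell(\varphi))=(D_i\varphi)(D_i\varphi)^T$. The singular value decomposition then gives
\begin{equation}
\label{eq_j}
\J(\varphi)=j(\ell(\varphi)),\qquad j(a)=\frac12\sum_iw_i\tr\big(C_i(a)^{1/2}-I\big)^2 .
\end{equation}
As $C\mapsto\tr C^{1/2}$ is concave, $j$ is convex on the cone where all $C_i(a)$ are positive semidefinite. It is smooth where they are positive definite. We call $\varphi$ \emph{regular} if every $D_i\varphi$ has rank $N_i$, and we use the seminorm
\[
\|\varphi\|^2=\sum_iw_i|D_i\varphi|^2=\sum_iw_i\tr C_i(\ell(\varphi)).
\]

\subsection{The margin of a distance graph}
An edge function is \emph{realizable} if it equals $\ell(\Psi)$ for a configuration $\Psi$ in some Euclidean space, with no restriction on the dimension. A positive edge function $a$ has \emph{margin} $\epsilon\in(0,1]$ if
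\begin{equation}
\label{eq_margin}
a-\epsilon\max a\quad\text{is realizable.}
\end{equation}
The \emph{data have margin} $\epsilon$ if $j(a)=0$ for some such $a$. For edge and simplex differentials, this just says that the prescribed squared lengths satisfy \eqref{eq_margin}. The following lemma, proved in appendix \ref{appA}, identifies the margin as a quantitative form of strict feasibility.

\begin{lemma}
\label{lem_cone}
(a) The realizable functions are those of the form $X_{xx}+X_{yy}-2X_{xy}$ with $X$ positive semidefinite. They form a convex cone.

(b) If $c\ge0$ and $|\xi_{xy}|\le c/\Delta$ on all edges, then $c+\xi$ is realizable.

(c) For a positive edge function, the following are equivalent: it has a positive margin; it is realized by affinely independent points; it is interior to the realizable cone.
\end{lemma}
In particular, margin $\epsilon$ implies every smaller margin.

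\section{The embedding method}
\label{Sct_mthd}

\subsection{The stationary points of the error}
The first theorem compares configurations in $\R^p$ with competitors of unrestricted dimension. It is proved in appendix \ref{appA}.

\begin{theorem}
\label{th_land}
Let $a$ be any edge function with margin $\epsilon$, and let
\begin{equation}
\label{eq_p}
p\ge3\Delta^3/\epsilon^2 .
\end{equation}
Every local minimizer of $\J$ is regular. If $\varphi$ is regular, $\gamma\ge0$, and $d^2\J(\varphi)[v,v]\ge-\gamma\|v\|^2$ for all $v$, then
\begin{equation}
\label{eq_compare}
\J(\varphi)\le j(a)+\frac12\,d\J(\varphi)[\varphi]+\frac\gamma2\sum_iw_i\tr C_i(a).
\end{equation}
In particular, every local minimizer, and every regular stationary point with a positive semidefinite Hessian, satisfies $\J(\varphi)\le j(a)$. If the data have margin $\epsilon$, all these points have zero error.
\end{theorem}

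The threshold \eqref{eq_p} does not involve the number of points, the weights, or the dimension in which $a$ is realized. The theorem also covers inconsistent measurements. If the true squared lengths $a$ have margin $\epsilon$ and the $D_i$ are built from corrupted ones, every local minimizer fits the measurements at least as well as the truth does.

\subsection{Iterative determination of the embedding}
Let $\mathcal L=\sum_iw_iD_i^TD_i$ be the Laplacian of the data and $\mathcal L^+$ its pseudo-inverse. For a fixed $\tau\in(0,1)$, consider the recursion
\begin{subequations}
\label{eq_iter}
\begin{align}
Q_i|_k&=\big(F_iF_i^T\big)^{-1/2}F_i,\qquad F_i=D_i\varphi|_k,\label{eq_iterQ}\\
\varphi|_{k+1}&=(1-\tau)\,\varphi|_k+\tau\,\mathcal L^+\sum_iw_iD_i^TQ_i|_k .\label{eq_iterP}
\end{align}
\end{subequations}
The first line is the Procrustes alignment and the second is the Poisson solve. For $\tau=1$ and $p=N$, this is the alternation of \cite{arab}. The damping $1-\tau$ may be arbitrarily small. The next theorem is proved in appendix \ref{appB}.

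\begin{theorem}
\label{th_conv}
Let $a$ and $p$ be as in theorem \ref{th_land}, and let $0<\tau<1$. For Lebesgue-almost every $\varphi|_0\in\R^{V\times p}$, all iterates of \eqref{eq_iter} are regular, and they converge to a configuration with $\J(\varphi|_\infty)\le j(a)$. If the data have margin $\epsilon$, the limit has zero error.
\end{theorem}

Thus any preferred start succeeds with probability one, after an arbitrarily small Gaussian perturbation. No further randomness is needed.

\section{Implementation on manifolds and on distance graphs}
\label{Sct_impl}

\subsection{Triangulated manifolds}
A \emph{polyhedral complex} is a finite, pure simplicial complex of dimension $N\ge1$, with edge lengths that make each simplex a non-degenerate Euclidean simplex. It is \emph{$\beta$-regular at scale $h$} if every vertex lies in at most $\beta$ simplices, all edges have length at most $h$, and all altitudes of all simplices are at least $h/\beta$.

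A regular mesh need not have a margin. For example, a flat triangle divided in three at an interior point has only planar realizations. The next theorem, proved in appendix \ref{appC}, removes every such obstruction at a bounded cost per simplex.

\begin{theorem}
\label{th_subdiv}
For all $N$ and $\beta$ there are $\beta'$ and $\epsilon>0$ with the following property. Every $N$-dimensional polyhedral complex that is $\beta$-regular at scale $h$ has a subdivision that is $\beta'$-regular at scale $h$ and whose squared edge lengths have margin $\epsilon$.
\end{theorem}

The subdivision leaves the metric unchanged, and its edge lengths are computed from the original ones. Combining the three theorems gives the result for manifolds.

\begin{theorem}
\label{th_manifold}
For every $N\ge2$ there are constants $p(N)$ and $\beta(N)$ with the following property. Let $M$ be a closed, connected, smooth Riemannian $N$-manifold. For every sufficiently small $h$, there are a polyhedral complex $K$, $\beta(N)$-regular at scale $h$, and a $(1+O_M(h^2))$-bi-Lipschitz homeomorphism $H:|K|\to M$ such that, for all $p\ge p(N)$, all positive weights, and either edge or simplex differentials on $K$:
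\begin{enumerate}
\item the affine extension of every local minimizer of $\J$ is an isometry on each simplex of $K$;
\item for each $\tau\in(0,1)$, the recursion \eqref{eq_iter} converges to such a map from almost every start.
\end{enumerate}
In particular, $\varphi|_\infty\circ H^{-1}:M\to\R^p$ preserves the length of every rectifiable curve up to a factor $1+O_M(h^2)$.
\end{theorem}

\begin{proof}
We use the triangulation theorem of Boissonnat, Dyer and Ghosh \cite[Theorem 3 and Lemma 17]{bdg}, applied to a maximal separated subset of $M$. For all small $h$, it gives a triangulation whose geodesic edge lengths define a polyhedral complex. This complex is $\beta$-regular at scale $h$, with $\beta$ depending only on $N$, and it is $(1+O_M(h^2))$-bi-Lipschitz to $M$. Let $K$ be its subdivision from theorem \ref{th_subdiv}. The margin of $K$ and the bound on its degree depend only on $N$, so theorems \ref{th_land} and \ref{th_conv} apply.
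\end{proof}

The limit need not be injective, but injectivity costs only $2N+1$ further coordinates. Let $a$ be the squared edge lengths of $K$, with margin $\epsilon$. Choose $u:V\to\R^{2N+1}$ in general position, so that its affine extension is injective, and scale it so that $\ell(u)\le\epsilon\max a/(2\Delta)$. By lemma \ref{lem_cone}, $a-\ell(u)$ defines a polyhedral metric with margin $\epsilon/2$. Running the recursion on that metric, in the dimension that \eqref{eq_p} requires for $\epsilon/2$, gives an injective isometric map $(u,\varphi|_\infty)$ of $K$.

\subsection{Neighborhood graphs}
When the graph is given and cannot be subdivided, a margin is provided by the additive constant of multidimensional scaling \cite{lingoes}. The resulting guarantee holds in every neighborhood, and for all three kinds of differential.

\begin{corollary}
\label{cor_add}
Let $d_{xy}$ be the distances between points of a Euclidean space of any dimension, and let $h>0$ be their maximum over the edges of $\mathcal G$. For $0<\epsilon\le1$ put $a=d^2+\epsilon h^2$. Run \eqref{eq_iter} with $C_i(a)^{-1/2}D_i$ in place of $D_i$, in a dimension $p\ge12\Delta^3/\epsilon^2$. From almost every start it converges, and its limit $\varphi$ satisfies
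\[
(D_i\varphi)(D_i\varphi)^T=C_i(d^2)+\tfrac12\epsilon h^2D_iD_i^T\qquad\text{for every }i .
\]
For edge differentials this reads $|\varphi_x-\varphi_y|^2=d_{xy}^2+\epsilon h^2$ on every edge.
\end{corollary}

\begin{proof}
The displayed right-hand side equals $C_i(a)$, and it is positive definite because $D_i$ is surjective. The function $a$ has margin $\epsilon/2$, and it has zero error for the modified differentials. Apply theorem \ref{th_conv}.
\end{proof}

High-dimensional noise supplies the additive constant by itself. Suppose that the observed points are $m_x+z_x\in\R^D$, where $|m_x-m_y|\le h$ on the edges and the $z_x$ are independent centered Gaussians of covariance $s^2I/D$, with $0<s\le h$. The observed squared distances are $a=\ell(m)+2s^2+\xi$. If $D\ge C\Delta^2(h/s)^2\log n$, for a large absolute constant $C$, Gaussian and chi-square tail bounds give $|\xi|\le s^2/\Delta$ on all edges with probability at least $1-1/n$. By lemma \ref{lem_cone}, $a-s^2$ is then realizable. So the unmodified distances have margin $s^2/(4h^2)$, and edge differentials fit them exactly in a dimension that depends on neither $n$ nor $D$.

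\subsection{The embedding algorithm}
\textbf{Input}: a mesh or a distance graph, and a step $\tau\in(0,1)$.

\textbf{Initialization}: Unless a margin is already known, obtain one by theorem \ref{th_subdiv} or corollary \ref{cor_add}. Choose $p$ by \eqref{eq_p}, assemble $\mathcal L$, and draw $\varphi|_0$ from any distribution with a density.

\textbf{Recursion}: Alternate \eqref{eq_iterQ} and \eqref{eq_iterP} until $\J$ falls below a positive tolerance. By theorem \ref{th_conv}, this happens with probability one.

\textbf{Output}: the configuration $\varphi$ and the alignments $Q_i$.

\textbf{Complexity}: Each step takes one $N_i\times p$ singular value decomposition per neighborhood and $p$ solves with the fixed sparse matrix $\mathcal L$. For the differentials of Sct.~\ref{Sct_diff}, with $\Delta$ and $\epsilon$ fixed, the matrix and the iterates occupy $O(n)$ memory.

\section{Evaluation of the hypotheses}
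\label{Sct_eval}
We test each hypothesis on an example that can be computed exactly.

\textit{Extra dimensions}: The proof of Theorem 1 in \cite{arab} treats the error as convex, which the orthogonality constraint prevents. On the flat torus $\R^N/\mathbb Z^N$, let $s$ be a periodic function with values $\pm1$ and mean $\mu\in(0,1)$, and put $Q=\mathrm{diag}(s(x_1),\dots,s(x_N))$. This is the start $Q=I$ of \cite{arab}, for a suitable choice of the signs of the local frames. The continuum Poisson step gives $d\varphi=Q-\mu I$, whose polar factor is again $Q$. The iteration therefore stops with error $N\mu^2/2$, while the choice $\mu=0$ has zero error.

The discrete version is a cycle of four unit edges, with unit weights and $p=1$. These data have margin $1$. The increments $(\frac12,\frac12,\frac12,-\frac32)$ form a strict local minimizer up to translation, with error $\frac12$, whereas $(1,-1,1,-1)$ has zero error. So a margin and the existence of an exact solution do not by themselves exclude spurious minima.

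\textit{Degree}: The complete graph on $\Delta+1$ points with unit lengths has margin $1$, and zero error requires $p\ge\Delta$.

\textit{Margin}: Bounded degree is not enough, even on a square grid. The following is proved in appendix \ref{appD}.

\begin{proposition}
\label{pr_lower}
For every $q\ge1$, the grid $\{0,\dots,q\}^2$ with both diagonals of each cell carries an edge function with margin $1/(250q^3)$, all of whose realizations have dimension at least $q/2$.
\end{proposition}

Thus, already for $\Delta=8$, the conclusion of zero error requires $p$ to be at least of order $\epsilon^{-1/3}$. Without a lower bound on the margin, it can require $p$ of order $\sqrt n$.

\section{Limitations and extensions}
The guarantee concerns the error functional. For edge and simplex differentials, zero error preserves every edge length, and hence every shortest path distance in the graph. It does not make the Euclidean distance between remote points equal to their geodesic distance, which is the further aim of \cite{arab}. Minimizers are in general not unique up to rigid motions, and they may be strongly folded, as Nash's embeddings are.

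The constant $p(N)$ comes from a compactness argument and is not explicit. The exponents in \eqref{eq_p} do not match the lower bounds of Sct.~\ref{Sct_eval}. The margin is measured against the longest edge, so the bound deteriorates on strongly graded meshes.

We prove convergence without a bound on the number of steps. Damping is used to make the iteration map injective, and we leave the undamped case $\tau=1$ open. Theorem \ref{th_manifold} holds at every sufficiently fine scale with the same $p$, but it is not a statement about the iteration in the continuum.

Finally, the comparison $\J(\varphi)\le j(a)$ uses only the convexity and smoothness of $j$. It holds, by the same proof, at the second-order stationary points of any smooth convex function of the squared edge lengths. In particular, the squared stress $\sum w_{xy}(|\varphi_x-\varphi_y|^2-a_{xy})^2$, treated on complete graphs in \cite{cmrb,crisc}, has no spurious local minima on any graph for which \eqref{eq_margin} and \eqref{eq_p} hold.

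\appendix

\section{Proofs of lemma \ref{lem_cone} and theorem \ref{th_land}}
\label{appA}

\begin{proof}[Proof of lemma \ref{lem_cone}]
For (a), take $X$ to be the Gram matrix of the configuration. For (b), take $X_{xx}=c/2$, $X_{xy}=-\xi_{xy}/2$ on the edges, and zero elsewhere. This matrix is diagonally dominant, hence positive semidefinite.

For (c), if $\Psi$ realizes $a-c$ with $c>0$, then the points $(\Psi_x,\sqrt{c/2}\,e_x)$ realize $a$ and are affinely independent. Next, the Gram matrix of affinely independent points, based at one of them, is positive definite and depends linearly on all their squared distances. These can therefore be perturbed freely, and $a$ is an interior point. Finally, a small constant can be subtracted from an interior point.
\end{proof}

Call $v\in\R^{V\times p}$ a \emph{normal variation} of $\varphi$ if $v_x$ is orthogonal to $\varphi_x-\varphi_y$, for every $x$ and every neighbor $y$ of $x$. For such a variation,
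\begin{equation}
\label{eq_flex}
\ell(\varphi+tv)=\ell(\varphi)+t^2\ell(v).
\end{equation}
The main step is that the normal variations of an arbitrary configuration generate every edge function with a margin.

\begin{lemma}
\label{lem_flex}
Let $a$ have margin $\epsilon$ and let $p$ satisfy \eqref{eq_p}. For every $\varphi\in\R^{V\times p}$, there are finitely many normal variations $v^\alpha$ of $\varphi$ with $a=\sum_\alpha\ell(v^\alpha)$.
\end{lemma}

\begin{proof}
By scaling, assume $\max a=1$. Then $b=a-\epsilon$ takes values in $[0,1]$, and $b=\ell(\Psi)$ for some $\Psi$.

The edge vectors of $\varphi$ at $x$ span at most $\Delta$ dimensions. Choose an orthogonal projection $\Pi_x$ of $\R^p$, of rank exactly $p-\Delta$, that annihilates them. Put
\[
\kappa_{xy}=\frac{\tr(\Pi_x\Pi_y)}{p-\Delta},\qquad\text{so that }\kappa_{xx}=1 .
\]
We have $\tr(\Pi_x\Pi_y)=p-2\Delta+\tr\big((I-\Pi_x)(I-\Pi_y)\big)$, and the last trace lies in $[0,\Delta]$. Since \eqref{eq_p} gives $p-2\Delta\ge\Delta^3/\epsilon^2$,
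\begin{equation}
\label{eq_kappa}
1\le\frac1{\kappa_{xy}}\le1+\frac{\Delta}{p-2\Delta}\le1+\frac{\epsilon^2}{\Delta^2}.
\end{equation}

Let $\rho=\Delta/(2\epsilon)\ge\frac12$. The Gaussian kernel matrix
\[
X^0_{xy}=\rho\exp\big(-|\Psi_x-\Psi_y|^2/(2\rho)\big),\qquad x,y\in V,
\]
is positive semidefinite \cite{schoenberg}. Define a symmetric matrix $Y$, vanishing off the edges, by
\[
Y_{xy}=\frac{\rho-b_{xy}/2}{\kappa_{xy}}-X^0_{xy}.
\]
On an edge, $0\le\rho-b_{xy}/2\le\rho$. The inequalities $1-t\le e^{-t}\le1-t+t^2/2$ for $t\ge0$ give
\[
0\le X^0_{xy}-(\rho-b_{xy}/2)\le\frac1{8\rho}.
\]
Together with \eqref{eq_kappa}, this yields $-1/(8\rho)\le Y_{xy}\le\rho\,\epsilon^2/\Delta^2$, and so $|Y_{xy}|\le\epsilon/(2\Delta)$. Thus $\frac\epsilon2I+Y$ is diagonally dominant, and $X=X^0+\frac\epsilon2I+Y$ is positive semidefinite. By construction,
\begin{equation}
\label{eq_X}
X_{xx}=\rho+\epsilon/2,\qquad X_{xy}\kappa_{xy}=\rho-b_{xy}/2\quad\text{on the edges}.
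\end{equation}

Write $X=\sum_r\psi_r\psi_r^T$ with $\psi_r\in\R^V$. With $e_1,\dots,e_p$ the standard basis of $\R^p$, define
\[
v^{r,s}_x=(p-\Delta)^{-1/2}\,\psi_r(x)\,\Pi_xe_s .
\]
These are normal variations, and $\sum_{r,s}\langle v^{r,s}_x,v^{r,s}_y\rangle=X_{xy}\kappa_{xy}$. By \eqref{eq_X},
\[
\sum_{r,s}\ell(v^{r,s})_{xy}=2(\rho+\epsilon/2)-2(\rho-b_{xy}/2)=a_{xy}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{th_land}]
We first show that local minimizers are regular, as de Leeuw \cite{deleeuw} did for the stress. Let $|F|_*=\tr(FF^T)^{1/2}$ be the nuclear norm. By \eqref{eq_j},
\begin{equation}
\label{eq_dc}
\J(\varphi)=\tfrac12\|\varphi\|^2-f(\varphi)+\text{const},\qquad f(\varphi)=\sum_iw_i|D_i\varphi|_* .
\end{equation}
Let $F$ be an $N_i\times p$ matrix with least singular value $\sigma\ge0$ and corresponding unit left singular vector $\zeta$. As $p>N_i$, there is a unit vector $\nu$ with $F\nu=0$. Then $(F+t\zeta\nu^T)(F+t\zeta\nu^T)^T=FF^T+t^2\zeta\zeta^T$, so
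\begin{equation}
\label{eq_nuc}
|F+t\zeta\nu^T|_*=|F|_*-\sigma+\sqrt{\sigma^2+t^2}.
\end{equation}
At a local minimizer, \eqref{eq_dc} gives $f(\varphi+tv)+f(\varphi-tv)-2f(\varphi)\le t^2\|v\|^2$ for small $t$. By convexity, each summand of $f$ contributes a non-negative amount to the left-hand side. Suppose that $\sigma=0$ for some $F=D_i\varphi$. Since $D_i$ is surjective, we can choose $v$ with $D_iv=\zeta\nu^T$. By \eqref{eq_nuc}, that summand contributes $2w_i|t|$, which is a contradiction.

Now let $\varphi$ be regular and satisfy the Hessian bound, and let $\omega=\nabla j(\ell(\varphi))$. Since $\ell((1+t)\varphi)=(1+t)^2\ell(\varphi)$,
\[
2\langle\omega,\ell(\varphi)\rangle=d\J(\varphi)[\varphi].
\]
For a normal variation $v$, \eqref{eq_flex} gives
\[
2\langle\omega,\ell(v)\rangle=d^2\J(\varphi)[v,v]\ge-\gamma\sum_iw_i\tr C_i(\ell(v)).
\]
Summing over the variations of lemma \ref{lem_flex}, we get $2\langle\omega,a\rangle\ge-\gamma\sum_iw_i\tr C_i(a)$. The convexity of $j$ gives $j(a)\ge\J(\varphi)+\langle\omega,a\rangle-\langle\omega,\ell(\varphi)\rangle$, and \eqref{eq_compare} follows.
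\end{proof}

\section{Proof of theorem \ref{th_conv}}
\label{appB}
Steps 2 and 4 below follow the standard arguments of \cite{absil} and \cite{lee}. Step 3 deals with the non-smooth points of $\J$.

The component of $\varphi|_k$ whose columns lie in $\ker\mathcal L=\bigcap_i\ker D_i$ is multiplied by $1-\tau$ at each step, and it affects neither $\J$ nor the $Q_i$. We may therefore work in the space $\mathcal H$ of configurations with columns in the range of $\mathcal L$. On $\mathcal H$, $\|\cdot\|$ is a Euclidean norm, which we use to define gradients, and each map $\varphi\mapsto D_i\varphi$ is still surjective. The regular configurations form an open set $\mathcal H_r$. Its complement is a proper algebraic subset, hence a null set.

The gradient of the nuclear norm at a matrix of full rank is its polar factor. So, on $\mathcal H_r$, the recursion is the smooth map
\[
T(\varphi)=(1-\tau)\varphi+\tau\nabla f(\varphi)=\varphi-\tau\nabla\J(\varphi).
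\]

\textit{Step 1: null sets pull back to null sets.} As $f$ is convex, its gradient is monotone. Hence $\|T(\varphi)-T(\psi)\|\ge(1-\tau)\|\varphi-\psi\|$, and $dT$ is self-adjoint with eigenvalues at least $1-\tau$. Thus $T$ is injective with a Lipschitz inverse, and preimages of null sets are null. Consequently, the starts whose orbits ever meet a given null set form a null set. In particular, almost every orbit stays in $\mathcal H_r$. We consider only these orbits.

\textit{Step 2: the orbits converge.} By \eqref{eq_dc} and the convexity of $f$, we have $\J(\varphi+v)\le\J(\varphi)+\langle\nabla\J(\varphi),v\rangle+\frac12\|v\|^2$. Therefore
\begin{equation}
\label{eq_descent}
\J(\varphi|_k)-\J(\varphi|_{k+1})\ge\tfrac12\,\big\|\nabla\J(\varphi|_k)\big\|\,\big\|\varphi|_{k+1}-\varphi|_k\big\| .
\end{equation}
The values decrease to a limit $c$, and the orbit is bounded because $\J$ is coercive on $\mathcal H$. Put $e_k=\J(\varphi|_k)-c$. If some $e_k$ vanishes, the orbit is constant from that step on.

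Otherwise we use the following inequality \cite{kurdyka}. If $u>0$ is differentiable and semialgebraic on a bounded open set, there are $c_1>0$ and $\theta\in[0,1)$ such that $\|\nabla u\|\ge c_1u^\theta$ wherever $u$ is sufficiently small. Apply it to $u=\J-c$ on the intersection of $\mathcal H_r\cap\{\J>c\}$ with an open ball that contains the orbit. With \eqref{eq_descent}, for large $k$,
\[
e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)\,e_k^{-\theta}(e_k-e_{k+1})\ge\tfrac12(1-\theta)\,c_1\big\|\varphi|_{k+1}-\varphi|_k\big\| .
\]
So the orbit has finite length, and it converges.

\textit{Step 3: almost every limit is regular.} For $\varphi\in\mathcal H_r$, let $\sigma(\varphi)$ be the least singular value among all the $D_i\varphi$. The second derivative of \eqref{eq_nuc} at $t=0$ is $1/\sigma$. Each $D_i$ has a bounded right inverse, and the other summands of $f$ are convex. Hence $dT(\varphi)$ has an eigenvalue at least $c_2/\sigma(\varphi)$, with $c_2>0$ independent of $\varphi$. Its other eigenvalues are at least $1-\tau$. So there is $\sigma_0>0$ such that $\det dT\ge2$ wherever $0<\sigma<\sigma_0$.

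For an integer $R$, let $Z_R$ be the Borel set of points whose entire forward orbit lies in $\{0<\sigma<\sigma_0,\ \|\varphi\|<R\}$. Then $T(Z_R)\subset Z_R$, while injectivity gives $\mathrm{vol}\,T(Z_R)\ge2\,\mathrm{vol}\,Z_R$. As $Z_R$ is bounded, it is null. An orbit whose limit is not regular eventually enters some $Z_R$. By Step 1, such orbits start from a null set.

\textit{Step 4: almost no limit is a strict saddle.} A regular limit is a fixed point of $T$, hence a stationary point of $\J$. If the Hessian there has a negative eigenvalue, then $dT$ has an eigenvalue greater than $1$. The center-stable manifold theorem \cite[Theorem III.7]{shub} applies to the local diffeomorphism $T$. It gives an open neighborhood of the fixed point such that the points whose forward orbits stay in it lie in a submanifold of positive codimension. Countably many of these neighborhoods cover all such fixed points. An orbit converging to one of them eventually stays in one of the chosen neighborhoods, and so it meets one of countably many null sets. By Step 1, these orbits also start from a null set.

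Almost every orbit therefore converges to a regular stationary point with a positive semidefinite Hessian, and theorem \ref{th_land} applies. \qed

\section{Proof of theorem \ref{th_subdiv}}
\label{appC}
A quadratic form on a simplex is determined by its values on the edges. We may therefore identify a polyhedral metric with its squared edge lengths, and every realization extends affinely to an isometry on each simplex.

To \emph{split} an edge $xy$ at an interior point $z$ is to replace every simplex containing $xy$ by the two simplices obtained by substituting $z$ for $x$ or for $y$. The metric is unchanged, $xy$ ceases to be an edge, and every new edge has $z$ as an endpoint.

\begin{lemma}
\label{lem_split}
If a polyhedral complex has a positive margin, it still has one after an edge is split.
\end{lemma}

\begin{proof}
Take an affinely independent realization. Placing $z=tx+(1-t)y$ on the segment realizes the subdivided complex. Translate so that $z=0$. The Gram matrix $S$ of the old vertices then has a one-dimensional kernel, spanned by $te_x+(1-t)e_y$. The quadratic form of $E=e_xe_y^T+e_ye_x^T$ takes the value $2t(1-t)>0$ on this vector. So $S+sE$ is positive definite for small $s>0$.

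Choose vectors with Gram matrix $S+sE$. Together with $z=0$, they are affinely independent. The only distance that has changed is the one between $x$ and $y$, which no longer form an edge. Lemma \ref{lem_cone}(c) concludes the proof.
\end{proof}

\begin{lemma}
\label{lem_exist}
Every polyhedral complex $L$ acquires a positive margin after finitely many edge splits.
\end{lemma}

\begin{proof}
Let $g$ be the metric of $L$, and let $g_0$ be the metric in which all edges have length $1$, which has margin $1$. Choose $\delta>0$ so small that $g_1=g-\delta g_0$ is positive definite on each simplex.

We use the theorem of Zalgaller and Krat \cite{zalg,krat}; see also Akopyan's stronger form in \cite[Theorem 2.6]{minemyer}. It states that every $N$-dimensional polyhedral complex has a map to $\R^N$ that is an affine isometry on each simplex of some finite subdivision. Let $\Psi$ and $L_1$ be such a map and subdivision for the metric $g_1$.

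We refine $L_1$ by edge splits of $L$. Take an $N$-simplex $\sigma$ of $L$, and an affine function $u$ on $\sigma$ that defines a facet of an $N$-simplex of $L_1$ inside $\sigma$. As long as some current edge in $\sigma$ has endpoints at which $u$ takes strictly opposite signs, split it at the zero of $u$. Every new edge ends at that zero, so the number of such edges in $\sigma$ decreases. When none is left, each current simplex in $\sigma$ lies on one side of $\{u=0\}$, and later splits preserve this. After all the finitely many pairs $(\sigma,u)$ are treated, every simplex lies in a simplex of $L_1$.

On the resulting complex, $\Psi$ realizes $g_1$, and $g_0$ has a positive margin by lemma \ref{lem_split}. Hence $g=g_1+\delta g_0$ has a positive margin.
\end{proof}

Lemma \ref{lem_exist} gives no uniform constants, so we apply it only to vertex stars and then glue. Let $K$ be $\beta$-regular at scale $h$, and normalize $h=1$. Write $\St(v)$ for the closed star of a vertex $v$ of $K$. All constants and finite lists below depend only on $N$ and $\beta$. Subdivisions are described in barycentric coordinates, so their squared edge lengths depend linearly on the metric.

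\textit{Step 1: a uniform margin on each star.} There are finitely many combinatorial types of star, and the $\beta$-regular metrics on each form a compact set. Color the vertices of $K$ with a bounded number of colors, so that distinct vertices of the same color are at graph distance at least $5$. We split edges in rounds, one round per color. We maintain that the current subdivision of every star belongs to a finite list.

Consider a listed subdivision of a star and a $\beta$-regular metric on that star. Lemma \ref{lem_exist} gives a sequence of further splits that produces a positive margin. By lemma \ref{lem_cone}(c), the same sequence works on a compact neighborhood of that metric. Finitely many of these neighborhoods cover all the $\beta$-regular metrics. At each vertex $v$ of the current color, perform the sequence attached to one of them that contains the metric of $\St(v)$. The splits are performed in the whole complex.

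A split changes the subdivision of $\St(u)$ only if the edge lies in $\St(u)$, and then it acts on that star as an edge split. For an edge in $\St(v)$, this requires $u$ and $v$ to be at graph distance at most $2$. So each star is affected by at most one vertex per round, and the new subdivisions again belong to a finite list. By lemma \ref{lem_split}, a star treated earlier keeps a positive margin, for every metric in its compact neighborhood.

Let $K'$ be the final complex, and fix an order of its vertices. Let $y_0<\dots<y_q$ be those in $\St(v)$, with barycentric coordinates $\mu_0,\dots,\mu_q$ in $K'$. Define the map $z=(z_1,\dots,z_q)$ on $\St(v)$ by
\[
z_r=\mu_r+\dots+\mu_q .
\]
There are finitely many ordered, subdivided stars, and their metrics range over compact subsets of the interiors of their realizable cones. Hence there is a constant $\delta>0$ such that, on every star, the squared edge lengths of $K'$ minus $\delta\,\ell(z)$ are realizable. Thus there is a map $\Psi$ on $\St(v)$, affine on the simplices of $K'$, such that any two points $x,y$ of one such simplex have squared distance
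\begin{equation}
\label{eq_star}
|\Psi(x)-\Psi(y)|^2+\delta\,|z(x)-z(y)|^2
\end{equation}
within that simplex.

\textit{Step 2: fine subdivisions keep the margin on each star.} Let $K'_m$ be the $m$-fold edgewise subdivision of the ordered complex $K'$ \cite{eg}. Each $N$-simplex is identified with $\{m\ge t_1\ge\dots\ge t_N\ge0\}$, through $m$ times the partial sums of its barycentric coordinates. It is then cut by the standard triangulation of $\mathbb Z^N$, whose edges are the non-zero vectors of $\pm\{0,1\}^N$. These triangulations agree on common faces. The maximum degree $\Delta$ of $K'_m$ is bounded independently of $m$. Its squared edge lengths $a$ satisfy $m^2a\le N^2$, because each edge is $1/m$ times a sum of at most $N$ edge vectors of a simplex of $K'$.

On a simplex of $K'$ in $\St(v)$, each $mz_r$ is either one of the coordinates $t_1,\dots,t_N$ or one of the constants $0$ and $m$. So, for an edge $xy$ of $K'_m$ in $\St(v)$, the vector $m(z(x)-z(y))$ is a non-zero element of $\pm\{0,1\}^q$. With the non-negative integer $k(x)=m\sum_rz_r(x)$, this gives
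\[
m^2|z(x)-z(y)|^2=|k(x)-k(y)|\ge1 .
\]
For orthonormal vectors $e_1,e_2,\dots$, put $B_k=e_1+\dots+e_k+\frac12e_{k+1}$. Then
\[
|B_k-B_{k'}|^2=|k-k'|-\tfrac12\qquad\text{for }k\ne k' .
\]
By \eqref{eq_star}, the configuration $\Psi^v_x=\big(m\Psi(x),\sqrt\delta\,B_{k(x)}\big)$ realizes
\[
b=m^2a-\delta/2
\]
on all edges of $K'_m$ in $\St(v)$. Here $0\le b\le N^2$, and $\delta$ does not depend on $m$.

\textit{Step 3: gluing the stars.} We use a partition of unity, as in \cite{dg}. Let $\lambda(x)=(\lambda_v(x))_v$ be the barycentric coordinates of $x$ in the original complex $K$, and let $\chi=\lambda/|\lambda|$. This unit vector is uniformly Lipschitz on each simplex of $K$. So, on each edge of $K'_m$,
\[
\langle\chi(x),\chi(y)\rangle=1-\tfrac12|\chi(x)-\chi(y)|^2=1-O(m^{-2}).
\]
For vertices $x,y$ of $K'_m$, define
\[
X_{xy}=m\sum_v\chi_v(x)\chi_v(y)\exp\big(-|\Psi^v_x-\Psi^v_y|^2/(2m)\big),
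\]
omitting the terms with $\chi_v(x)\chi_v(y)=0$. This is a sum of positive semidefinite matrices, and $X_{xx}=m$. If $xy$ is an edge and $\chi_v(x)\ne0$, the edge lies in $\St(v)$. Hence, on every edge,
\[
X_{xy}=m\,\langle\chi(x),\chi(y)\rangle\,e^{-b_{xy}/(2m)}=m-\tfrac12b_{xy}+O(1/m).
\]
By lemma \ref{lem_cone}(a), $b-\xi$ is realizable for some $\xi$ with $|\xi|\le C/m$. Fix $m$, depending only on $N$ and $\beta$, such that $C/m\le\delta/(4\Delta)$. By lemma \ref{lem_cone}(b), $\delta/4+\xi$ is realizable. Adding the two shows that $m^2a-\delta/4$ is realizable on the whole of $K'_m$. Since $m^2a\le N^2$, this complex has margin $\delta/(4N^2)$.

Finally, $K'_m$ divides each simplex of $K$ according to one of finitely many patterns. It is therefore $\beta'$-regular at scale $1$, with $\beta'$ depending only on $N$ and $\beta$. \qed

\section{Proof of proposition \ref{pr_lower}}
\label{appD}
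Let $e_1,\dots,e_q$ be orthonormal, and put
\[
\Psi(i,k)=\sum_{r\le i}e_r+\sum_{r\le k}e_r,\qquad\eta=\frac1{50q^3},\qquad a=\ell(\Psi)+\eta .
\]
As $\max a\le5$, the function $a$ has margin $\eta/5$.

Let $\varphi$ realize $a$ in $\R^p$. Its horizontal and vertical edge vectors
\[
A_{ik}=\varphi(i,k)-\varphi(i-1,k),\qquad B_{ik}=\varphi(i,k)-\varphi(i,k-1)
\]
have squared length $1+\eta\le2$. The two diagonals of the cell with upper right corner $(i,k)$ have squared lengths $2\pm2\delta_{ik}+\eta$. For any quadrilateral $P_1P_2P_3P_4$, the sum of the squared sides minus the sum of the squared diagonals equals $|P_1-P_2+P_3-P_4|^2$. Hence
\[
|A_{ik}-A_{i,k-1}|^2=|B_{ik}-B_{i-1,k}|^2=2\eta .
\]
Also $|A_{ik}-B_{ik}|^2=2-2\delta_{ik}+\eta$, so $\langle A_{ik},B_{ik}\rangle=\delta_{ik}+\eta/2$. Moving each of the two vectors to the boundary of the grid changes it by at most $q\sqrt{2\eta}$. The $q\times q$ matrix $S_{ik}=\langle A_{i0},B_{0k}\rangle$ therefore satisfies
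\[
|S_{ik}-\delta_{ik}|\le\eta/2+4q\sqrt\eta\le5q\sqrt\eta .
\]
Its rank is at most $p$, so $q-p\le|S-I|^2\le25q^4\eta=q/2$. \qed

\end{document}
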